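# Which Effects Admit Backpropagation? A Trichotomy for Finitary Algebraic Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which finitary algebraic effects admit a reverse-mode derivative that is defined at every input and respects the equations of the effect. Our setting is Combinatory Homomorphic Automatic Differentiation (CHAD), with its semantics in $\mathsf{Fam}(\mathbf{Vect}^{\mathrm{op}})$.

Every finitary monad on sets falls into exactly one of three classes. In the first, its discardable computations have a monad morphism to finite probability distributions. In the second, backpropagation is possible, but the equations force programs of size $O(r)$ to multiply cotangents by $2^r$ when their outcomes coincide. In the third, the effect contains a paradoxical decomposition, and the cotangents of computations vanish in every model.

We construct a canonical cotangent lift for every finitary effect with Euclidean parameters. In the first two classes it retains all cotangents of returned values. For this lift, CHAD is correct on real-input, real-output programs of a total higher-order language, with arbitrary differentiable handlers on ground types. Finally, we give an exact criterion for monads that need not be finitary. It shows that countable probability has no non-degenerate model in $\mathsf{Fam}(\mathbf{Vect}^{\mathrm{op}})$, fibred or otherwise.

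## 1 Introduction

An algebraic effect is specified by operations and equations. The equations justify rewriting programs and merging repeated outcomes, so a compositional derivative should respect them. In CHAD this requirement is built in: differentiation is a structure-preserving functor, and equal programs have equal derivatives (Vákár and Smeding, 2022; Lucatelli Nunes and Vákár, 2023).

Simm, Lucatelli Nunes and Vákár (2026) extend CHAD to finite weighted distributions, multisets, exceptions and accumulation. They also prove a general correctness theorem for effects with finite discrete outputs. That theorem takes as input lifts of the monad, its operations and its handler to the category of cotangent families and to a category of logical relations. It leaves open which effects have useful lifts.

The goal of this paper is to answer that question. The answer is governed by *ties*, where several branches of a computation return the same value. At a tie, the backward pass must divide one cotangent among the branches, and the equations constrain the division.

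### 1.1 Motivating example: three ways of choosing

Consider a computation $f(x_1,\dots,x_n)$ that chooses among $n$ outcomes and satisfies $f(x,\dots,x)=x$. At a tie, an incoming cotangent $v$ is split into $n$ shares. The equation forces these shares to sum to $v$.

For a fair coin, each of the two branches receives $v/2$.

Next, suppose that an operation $q$ satisfies
$$q(x,y,y)=x=q(y,y,x),$$
as $x-y+z$ does for signed weights. The first and third branches must each receive $v$. Hence $m(x,y)=q(x,y,x)$ sends $2v$ to $x$, and $r$ nested uses of $m$ send $2^rv$.

Finally, consider an associative, commutative and idempotent choice $\vee$. By symmetry, $x\vee y$ sends $v/2$ to $x$, while $x_1\vee x_2\vee x_3\vee x_4$ sends $v/4$ to $x_1$. But $x\vee y\vee y\vee y=x\vee y$. Thus $v/4=v/2$, and every cotangent is zero. Examined one at a time, the outcomes of a single four-way choice are indistinguishable from the outcomes of two complete binary choices. We call such a decomposition a *paradox*, by analogy with the Banach–Tarski paradox.

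We shall prove that these three behaviours exhaust the finitary effects.

### 1.2 Contributions and Outline

First, we prove two algebraic alternatives for a finitary monad (Section 2). Its discardable computations admit coherent real shares exactly when it has no paradox. They admit a monad morphism to finite probability distributions exactly when it has no *doubling*, that is, no single choice whose outcomes include those of two complete choices.

Second, we construct a canonical cotangent lift of any finitary effect with Euclidean parameters (Section 3). Every differentiable handler on a ground type lifts along with it. This gives correctness of CHAD for real-input, real-output programs without any assumed lifts (Theorem 4.1).

Third, we prove the trichotomy (Theorem 5.1). A paradox is the only obstruction to backpropagating through a finitary effect. Among the remaining effects, exponential amplification at ties can be avoided exactly when the discardable computations have a probabilistic interpretation. In finite dimensions, every rule for ties without an expanding eigenvalue is triangular, with probabilities on the diagonal (Theorem 5.2).

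Finally, we extend the existence criterion to all monads on sets (Theorem 7.1).

The negative results concern linear derivatives that are defined everywhere and respect the equations. They do not exclude almost-everywhere derivatives or stochastic estimators. The canonical lift can have infinite-dimensional fibres, and we make no claim about its running time.

## 2 Discardable Computations

Until Section 7, $T$ is a finitary monad on $\mathbf{Set}$. Thus $TX$ is the quotient of $\coprod_n Tn\times X^n$ by renaming of variables, where a renaming may identify variables or add unused ones. We write $u\in Tn$ as a term $u(x_1,\dots,x_n)$. Return is then a variable, and bind is substitution. Equations between terms are equalities in $Tn$.

### 2.1 Tests and Profiles

A term $f$ is *discardable* if $f(x,\dots,x)=x$. Discardable terms are closed under substitution, and a renaming of $u$ is discardable exactly when $u$ is. They form a finitary submonad $T_{\mathrm a}$, the *affine part* of $T$.

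A *test* is a discardable binary term. Tests form a monoid $W$, with
$$(ab)(x,y):=a(b(x,y),y),\qquad 1(x,y):=x.$$
The *complement* of $a$ is $\bar a(x,y):=a(y,x)$. As a program, $a^r$ runs $a$ up to $r$ times and returns $x$ if every run takes the first branch. For fixed $a$, it has size $O(r)$.

Let $f\in T_{\mathrm a}n$ and $S\subseteq n$. Substituting $x$ for the variables in $S$ and $y$ for the others gives a test $f_S$. Write $f_i:=f_{\{i\}}$. The *profile* of $f$ is
$$\partial f:=f_1+\dots+f_n\in\mathbb N[W].$$
Here $\mathbb N[W]$ is the semiring of finite multisets of tests, ordered by inclusion. Let $\Pi$ be the set of profiles. It contains $1$ and every $a+\bar a$.

Multisets of tests, and expansions of the following kind, were used by Olšák (2018).

**Lemma 2.1 (Expansion).** *Let $Z,R\in\mathbb N[W]$. If $Z+R\in\Pi$ and $E\in\Pi$, then $ZE+R\in\Pi$ and $EZ+R\in\Pi$. In particular, $\Pi$ is closed under products.*

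*Proof.* Treating one summand at a time, we may assume that $Z=f_1$ and $Z+R=\partial f$. Let $E=\partial g$, with $g$ of arity $k$, and consider the discardable terms
$$f(g(x_1,\dots,x_k),\vec w),\qquad g(f(x_1,\vec w),\dots,f(x_k,\vec w)).$$
Their tests at $x_j$ are $f_1g_j$ and $g_jf_1$, respectively. Their tests at the variables $\vec w$ are those of $f$, because $g$ is discardable. ∎

A *weighting* is a function $p$ from $W$ to a real vector space whose additive extension to $\mathbb N[W]$ is constant on $\Pi$. The constant is $p(1)$. An *attribution* is a real-valued weighting with $p(1)=1$. Explicitly, an attribution satisfies $\sum_i p(f_i)=1$ for every discardable $f$.

**Lemma 2.2.** *Let $p$ be a weighting.*

1. *For discardable $f$, we have $p(f_S)=\sum_{i\in S}p(f_i)$.*
2. *For $a\in W$ and $E\in\Pi$, we have $p(aE)=p(Ea)=p(a)$. Hence $b\mapsto p(ab)$ is a weighting.*

*Proof.* Merge the variables in $S$ into one, or add an unused variable if $S$ is empty. This gives the profile $f_S+\sum_{i\notin S}f_i$. Comparing its value with that of $\partial f$ proves (1). For (2), compare the profiles $a+\bar a$, $aE+\bar a$ and $Ea+\bar a$. ∎

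### 2.2 Paradoxes and Doublings

**Definition 2.3.** A *paradox* in $T$ is an equation
$$E=G_1+\dots+G_k,\qquad k\ge2,$$
between profiles. A *doubling* is an inequality $E\ge G_1+G_2$ between profiles.

Each amounts to finitely many discardable terms satisfying finitely many two-variable equations. Every paradox gives a doubling.

**Lemma 2.4.** *If $T$ has a paradox, then $p(1)=0$ for every weighting $p$. If $T$ has a doubling, then there is a test $m$ such that $p(m^r)=2^rp(1)$ for every weighting $p$ and every $r\ge0$.*

*Proof.* A paradox gives $p(1)=kp(1)$ with $k\ge2$.

If $\partial f\ge G_1+G_2$, choose $S$ with $\sum_{i\in S}f_i=G_1+G_2$, and put $m:=f_S$. Lemma 2.2(1) gives $p(m)=2p(1)$ for every weighting. Apply this to $b\mapsto p(m^rb)$ and use induction. ∎

Linear duality will produce relations between $k$ profiles and $l>k$ profiles. The main combinatorial step is to reduce $k$ to one. The case $l=k+1$, $R=0$ of the next lemma is due to Olšák (2018, Section 2). We need arbitrary differences and also inequalities.

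**Lemma 2.5 (Reduction).** *Suppose that*
$$E_1+\dots+E_k=C_1+\dots+C_l+R,\qquad k<l,\tag{1}$$
*where $E_i,C_j\in\Pi$ and $R\in\mathbb N[W]$. Then $T$ has a doubling. If $R=0$, it has a paradox.*

*Proof.* If $k=0$, the empty multiset is a profile and $0=0+0$ is a paradox. Assume $k\ge1$, and put
$$D:=C_{k+1}+\dots+C_l+R.$$
Say that $Z\in\mathbb N[W]$ is *absorbed* by $G$ if both $G$ and $G+Z$ are profiles.

*Step 1. If $v$ is a test and some profile contains $kv$, then $Dv$ is absorbed.*

Write that profile as $kv+Z$. Expanding the $k$ copies of $v$ on the left by $C_1,\dots,C_k$ gives the profile
$$G:=(C_1+\dots+C_k)v+Z.$$
Expanding them instead by $E_1,\dots,E_k$ gives $G+Dv$, by (1).

*Step 2. There is a profile $H$ such that $Dv$ is absorbed for every summand $v$ of $H$.*

Regard the multisets in (1) as lists. Match the entries of $C_1,\dots,C_l$ injectively with equal entries of $E_1,\dots,E_k$.

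A summand of $C:=C_1\cdots C_l$ has the form $v=a_1\cdots a_l$, where $a_j$ is an entry of $C_j$. Since $l>k$, two of these entries, say $a_s$ and $a_t$, are matched into the same $E_i$. Thus $E_i\ge a_s+a_t$. Within $E_i$, expand $a_s$ to
$$C_1\cdots C_{s-1}\,a_s\,C_{s+1}\cdots C_l,$$
and expand $a_t$ in the same way. Each expansion contains $v$, so the resulting profile contains $2v$.

Choose $N$ with $2^N\ge k$, and put $H:=C^N$. For each summand $v$ of $H$, a product of $N$ of the profiles just constructed contains $2^Nv$. Step 1 applies.

*Step 3. If $Z_1,\dots,Z_n$ are absorbed, then $P(Z_1+\dots+Z_n)Q$ is absorbed for some profiles $P,Q$.*

By Lemma 2.1, an absorbed element remains absorbed when multiplied on either side by a profile. Suppose that $G$ absorbs $Z$ and $G'$ absorbs $Z'$. In the profile $G+Z$, expand $G$ on the right by $G'+Z'$, and $Z$ on the right by $G'$. This gives
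$$GG'+GZ'+ZG'\in\Pi.$$
Expanding the last two summands once more gives $GG'+G(Z'+Z)G'\in\Pi$. Hence $G(Z+Z')G'$ is absorbed. The claim follows by induction, taking $Z=P(Z_1+\dots+Z_j)Q$ and $Z'=PZ_{j+1}Q$.

Now apply Step 3 to the elements $Dv$, as $v$ ranges over the summands of $H$ with multiplicity. We obtain profiles $G,P,Q$ such that
$$G+PDHQ=G+\sum_{j=k+1}^{l}PC_jHQ+PRHQ$$
is a profile. Each $PC_jHQ$ is a profile, so this gives a doubling. When $R=0$, it is a paradox. ∎

**Proposition 2.6.** *The monad $T$ has an attribution if and only if it has no paradox. It has a nonnegative attribution if and only if it has no doubling.*

*Proof.* An attribution would turn a paradox into $1=k$. A nonnegative one would turn a doubling into $1\ge2$.

Suppose there is no attribution. Then the constant function $1$ on $\Pi$ has no linear extension to $\mathbb Q[W]$. So there is a finite integer relation $\sum_E n_EE=0$ with $\sum_E n_E\ne0$. Separating positive and negative coefficients gives (1) with $R=0$.

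Suppose there is no nonnegative attribution. By compactness of $[0,1]^W$, finitely many of the equations $p(E)=1$ have no common solution in $[0,1]^W$. They then have no nonnegative solution, since each equation bounds the variables occurring in it by $1$. Farkas' lemma for this rational system gives integers $n_E$ with $\sum_En_EE\ge0$ coefficientwise and $\sum_En_E<0$. This is again a relation (1).

In both cases, apply Lemma 2.5. ∎

### 2.3 Recovering Probability from Attributions

An attribution respects merging of outcomes, but need not respect sequencing. For nonnegative attributions, we can obtain compatibility with sequencing by passing to an extreme point. This adapts the extreme-point argument for de Finetti's theorem (Hewitt and Savage, 1955).

Let $\mathcal D$ be the monad of finitely supported probability distributions, and let $K$ be the set of nonnegative attributions. Since $p(a)+p(\bar a)=1$, the set $K$ is a compact convex subset of $[0,1]^W$.

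**Lemma 2.7.** *Every extreme point of $K$ is multiplicative. Every multiplicative $\chi\in K$ defines a monad morphism $T_{\mathrm a}\to\mathcal D$ by $f\mapsto(\chi(f_i))_i$.*

*Proof.* Let $p$ be extreme. Whenever $p(a)>0$, put $p_a(b):=p(ab)/p(a)$. By Lemma 2.2(2), we have $p_a\in K$ and
$$p(b)=p(ab)+p(\bar ab),\qquad p(a)=p(ab)+p(a\bar b).\tag{2}$$
If $0<p(a)<1$, the first equation says that $p=p(a)p_a+p(\bar a)p_{\bar a}$, so $p_a=p$. If $p(a)=0$, the second gives $p(ab)=0$. If $p(a)=1$, the previous case gives $p(\bar ab)=0$, so $p(ab)=p(b)$. In every case, $p(ab)=p(a)p(b)$.

Now let $\chi\in K$ be multiplicative. The displayed assignment takes values in probability vectors. It commutes with renaming by Lemma 2.2(1), and it preserves return. If discardable terms $g^1,\dots,g^n$ have disjoint variables, the tests of $f(g^1,\dots,g^n)$ are $f_ig^i_j$. Multiplicativity therefore gives preservation of these substitutions, and all others are obtained by renaming. Both monads are finitary, so this defines a monad morphism. ∎

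**Theorem 2.8.** *A finitary monad $T$ has a monad morphism $T_{\mathrm a}\to\mathcal D$ if and only if it has no doubling.*

*Proof.* Such a morphism gives a nonnegative attribution, namely the probability of the first branch of a test. Conversely, if there is no doubling, then $K$ is nonempty by Proposition 2.6. It has an extreme point by the Krein–Milman theorem, and Lemma 2.7 applies. ∎

## 3 The Canonical Lift of a Finitary Monad

### 3.1 Reverse Models on $\mathsf{Fam}(\mathbf{Vect}^{\mathrm{op}})$

Write $\mathsf F:=\mathsf{Fam}(\mathbf{Vect}^{\mathrm{op}})$. An object $A$ consists of a set $|A|$ and a real cotangent space $A_x$ for each $x\in|A|$. A morphism $A\to B$ consists of a function $k:|A|\to|B|$ and linear *reverse maps* $B_{k(x)}\to A_x$.

The category $\mathsf F$ is complete, cocomplete and cartesian closed (Lucatelli Nunes and Vákár, 2023; Simm et al., 2026, Section 2.4). The fibre of any product is the direct sum of the fibres of its factors. The reverse map of a diagonal is therefore addition. Let $\Delta Y$ denote the set $Y$ with zero fibres. The functor $\Delta$ is both left and right adjoint to $|{-}|$.

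**Definition 3.1.** A *reverse model* of $T$ is a strong monad $S$ on $\mathsf F$, with a point $\hat u:1\to S\Delta n$ for every $u\in Tn$, such that $u\mapsto\hat u$ preserves return and bind. It is:

- *fibred* if the induced map $T|A|\to|SA|$ is bijective for every $A$;
- *faithful* if all reverse maps of all units $\eta_A:A\to SA$ are surjective;
- *degenerate* if all fibres of all objects $SA$ are zero.

Faithfulness says that every cotangent of a value can be recovered from the computation returning it. A faithful model is not degenerate.

The definition asks very little. Any strong monad on $\mathsf F$ that interprets the operations of a presentation of $T$ and validates its equations gives a reverse model, by fixing the values of the operation parameters. This includes all the lifts considered by Simm et al.

A *$T$-algebra in $\mathsf F$* is an object $B$ with morphisms $u_B:B^n\to B$ for $u\in Tn$, such that variables become projections and substitution becomes composition. In a reverse model, every $B=SA$ is such an algebra, with
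$$u_B(b_1,\dots,b_n):=\mathbf{bind}(\hat u;\,i.\,b_i).$$

For $s\in|B|$ and a test $a$, the *tie map* $J_s(a):B_s\to B_s$ is the first component of the reverse map of $a_B$ at $(s,s)$.

**Lemma 3.2.** *The function $J_s:W\to\operatorname{End}(B_s)$ is a weighting. It satisfies $J_s(1)=\mathrm{id}$ and $J_s(ab)=J_s(b)J_s(a)$.*

*Proof.* Let $f$ be discardable. The morphism $(f_i)_B$ is $f_B$ precomposed with a tuple of projections. Hence $J_s(f_i)$ is the $i$-th component of the reverse map of $f_B$ at $(s,\dots,s)$. These components sum to the identity, since $f_B\circ\mathrm{diag}=\mathrm{id}$. The last formula follows by composing reverse maps in $a(b(x,y),y)$. ∎

### 3.2 Differentiable Parameters and Handlers

Operations may have real parameters, such as log-weights, with respect to which we also want derivatives. Let $\mathsf{Euc}$ be the category of finite disjoint unions of Euclidean spaces and differentiable maps. Its objects interpret the *ground types*, built from real types by finite products and sums.

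**Definition 3.3.** A *parametrisation* of $T$ is a collection of functions $\varphi:\mathbb R^d\to Tn$, for varying $d$ and $n$, called *plots*. It must contain the constant functions and be closed under differentiable precomposition and under pointwise substitution
$$z\mapsto\varphi(z)(\psi_1(z),\dots,\psi_n(z)).$$
For $V,V'\in\mathsf{Euc}$, a function $h:TV\to V'$ is a *differentiable observation* if
$$h_\varphi:\mathbb R^d\times V^n\to V',\qquad (z,\vec v)\mapsto h(\varphi(z)(\vec v))$$
is differentiable for every plot $\varphi$. A *differentiable handler* is a differentiable observation $TV\to V$ that is an Eilenberg–Moore algebra.

Every finitary monad has the parametrisation consisting of the constant plots. A presentation whose operations have ground parameter types and finite output types generates a parametrisation, by restricting each operation to the components of its parameter space. In that case, induction on plots shows that a handler is differentiable exactly when its operation clauses are.

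### 3.3 The Lift by Change of Base

Call a category $\mathsf X$ *semantic* if it is cocomplete, cartesian closed, and equipped with a functor $\mathsf{Euc}\to\mathsf X$ preserving finite products and finite coproducts. We write this functor as $V\mapsto\underline V$.

The category $\mathbf{Set}$ is semantic. So is $\mathsf F$, with $\underline V=T^*V$ the cotangent bundle and $T^*k$ the map $k$ paired with its transposed Jacobian. The following construction is a parametrised form of the change of base for algebraic theories studied by Kelly and Lack (1993).

Plots form a small category. A morphism from $\varphi':\mathbb R^{d'}\to Tn'$ to $\varphi:\mathbb R^d\to Tn$ consists of a differentiable $k:\mathbb R^{d'}\to\mathbb R^d$ and a function $g:n\to n'$ with $\varphi'=Tg\circ\varphi\circ k$. Define
$$T^{\mathsf X}A:=\operatorname*{colim}_{\varphi:\mathbb R^d\to Tn}\ \underline{\mathbb R^d}\times A^n.$$
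In the internal language of $\mathsf X$, write $[\varphi](z;\vec a)$ for the colimit injections, which we call *generic elements*. The colimit imposes the relations
$$[Tg\circ\varphi\circ k](z;a_1,\dots,a_{n'})=[\varphi](\underline k(z);a_{g1},\dots,a_{gn}).\tag{3}$$

**Proposition 3.4.** *Let $T$ be a parametrised finitary monad and $\mathsf X$ a semantic category.*

1. *The functor $T^{\mathsf X}$ is a strong monad. It interprets all plots as effect operations, preserving return, reparametrisation and pointwise substitution.*
2. *Every differentiable observation $TV\to V'$ lifts to $T^{\mathsf X}\underline V\to\underline{V'}$. Differentiable handlers lift to Eilenberg–Moore algebras.*
3. *These data are preserved by every functor between semantic categories that preserves colimits and finite products and commutes with the functors from $\mathsf{Euc}$.*
4. *In $\mathbf{Set}$, they recover $T$, its plots and its observations.*

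*Proof.* Finite products preserve colimits in each argument. A morphism out of $C\times(T^{\mathsf X}A)^n$ may therefore be defined, and two such morphisms compared, on tuples of generic elements.

For a plot $\varphi$ and plots $\psi_i:\mathbb R^{d_i}\to Tn_i$, let $\varphi\odot\psi$ be the plot
$$(z,z_1,\dots,z_n)\mapsto\varphi(z)\big(\psi_1(z_1)(\vec x^{\,1}),\dots,\psi_n(z_n)(\vec x^{\,n})\big),$$
where the blocks $\vec x^{\,i}$ are disjoint. The unit is the injection belonging to the plot $\mathbb R^0\to T1$ with value $x_1$. Define the strength and multiplication by
$$\mathrm{st}\big(c,[\varphi](z;\vec a)\big):=[\varphi]\big(z;(c,a_1),\dots,(c,a_n)\big),$$
$$\mu\Big([\varphi]\big(z;([\psi_i](z_i;\vec a^{\,i}))_i\big)\Big):=[\varphi\odot\psi](z,z_1,\dots,z_n;\vec a^{\,1},\dots,\vec a^{\,n}).\tag{4}$$

The strength respects (3) directly. For the multiplication, a relation in an inner argument gives a relation in the corresponding block. An outer relation $(k,g)$ gives the instance of (3) with reparametrisation
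$$(z,(z_j)_j)\mapsto(k(z),(z_{gi})_i)$$
and renaming $(i,j)\mapsto(gi,j)$. Thus $\mu$ is well defined.

On generic elements, the monad laws are the unit and associativity laws of substitution. The strength axioms hold because strength and multiplication both carry the entries $a_i$ along unchanged, apart from pairing them with $c$.

Interpret a plot $\varphi$ by $z\mapsto[\varphi](z;\mathrm{in}_1,\dots,\mathrm{in}_n)$, with values in $T^{\mathsf X}(1+\dots+1)$. Return and reparametrisation are preserved by (3). Pointwise substitution is preserved by (4), followed by (3) for the diagonal of the parameters and the merging of the blocks. This proves (1).

For (2), send $[\varphi](z;\vec v)$ to $\underline{h_\varphi}(z,\vec v)$. Compatibility with (3) is an equation between differentiable maps. The same is true of both algebra laws when they are evaluated on generic elements. The functor from $\mathsf{Euc}$ preserves these equations.

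Statement (3) follows from the defining formulas.

In $\mathbf{Set}$, relation (3) identifies $[\varphi](z;\vec a)$ with the generic element of the constant plot $\mathbb R^0\to Tn$ with value $\varphi(z)$. It also imposes all renamings. Since $T$ is finitary, the evaluation map $[\varphi](z;\vec a)\mapsto\varphi(z)(\vec a)$ is a bijection onto $TA$. It visibly preserves the structure, which proves (4). ∎

### 3.4 Faithfulness

We call $T^{\mathsf F}$ the *canonical lift* of $T$.

**Proposition 3.5.** *The canonical lift is a fibred reverse model. If $T$ has an attribution, it is faithful.*

*Proof.* The constant plots make $T^{\mathsf F}$ a reverse model. The base functor preserves limits and colimits, so Proposition 3.4(3) and (4) give fibredness.

Let $L$ be the object with one point and fibre $\mathbb R$. A morphism $A\to L$ is an arbitrary choice of cotangents $\alpha_x\in A_x$. Fix such a choice and an attribution $p$. For a plot $\varphi$, choose at the point $(z,\vec x)$ of $T^*\mathbb R^d\times A^n$ the cotangent
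$$\big(0,\ p(\varphi(z)_1)\,\alpha_{x_1},\ \dots,\ p(\varphi(z)_n)\,\alpha_{x_n}\big)\tag{5}$$
if $\varphi(z)$ is discardable, and zero otherwise.

Pulling back along a renaming $g$ adds the components in each fibre of $g$. Since $(Tg(f))_j=f_{g^{-1}(j)}$, Lemma 2.2(1) shows that these choices respect (3). They define a morphism $T^{\mathsf F}A\to L$. Its composite with $\eta_A$ is $\alpha$, because $p(1)=1$. Hence every $\alpha_x$ lies in the image of the reverse map of $\eta_A$. ∎

## 4 Logical relations and correctness

Fix a parametrised finitary monad $T$. Our source language is the simply typed $\lambda$-calculus with finite products, finite sums, types $\mathsf{real}^n$ and differentiable primitives. We add a monadic type constructor, return, bind, an operation for each plot, and a constant for each differentiable observation. There is no recursion.

Proposition 3.4 gives an interpretation $[\![-]\!]_{\mathsf X}$ in every semantic category. The CHAD transformation is constructed so that the transformed program denotes $[\![t]\!]_{\mathsf F}$. Its clauses for effects are given by Simm et al. (2026, Appendix H), and those for function types by Lucatelli Nunes and Vákár (2023). Here their linear effect constructors denote the reverse maps of the canonical lift.

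**Theorem 4.1 (Correctness).** *For every term $x:\mathsf{real}^n\vdash t:\mathsf{real}^m$ of this language, the function $[\![t]\!]_{\mathbf{Set}}$ is differentiable and*
$$[\![t]\!]_{\mathsf F}=T^*[\![t]\!]_{\mathbf{Set}}.$$

*Proof.* We use the logical-relations argument of the works just cited. Put $\mathbb E:=\mathbb R^n$. Let $\mathsf{LR}$ be the comma category whose objects consist of a set $P$, an object $C$ of $\mathbf{Set}\times\mathsf F$, and a function
$$P\to\operatorname{Hom}\big((\mathbb E,T^*\mathbb E),C\big).$$
Its colimits are computed componentwise. By the standard gluing construction, it is cartesian closed, and its projection to $\mathbf{Set}\times\mathsf F$ preserves products and exponentials (Mitchell and Scedrov, 1993; Lucatelli Nunes and Vákár, 2023).

For $V\in\mathsf{Euc}$, put
$$\underline V:=\big(\mathsf{Euc}(\mathbb E,V),\ (V,T^*V),\ \gamma\mapsto(\gamma,T^*\gamma)\big).$$
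This is a functor by the chain rule, and it preserves finite products. It preserves finite coproducts because $\mathbb E$ is connected and nonempty. Thus $\mathsf{LR}$ is semantic.

By Proposition 3.4(3), its projections to $\mathbf{Set}$ and $\mathsf F$ preserve all the structure used to interpret the language. Choosing this structure componentwise, induction on terms shows that $[\![t]\!]_{\mathsf{LR}}$ lies over $([\![t]\!]_{\mathbf{Set}},[\![t]\!]_{\mathsf F})$.

The set component of $[\![t]\!]_{\mathsf{LR}}$ sends $\mathrm{id}_{\mathbb E}$ to a differentiable map $\gamma:\mathbb E\to\mathbb R^m$. The commuting square that defines a morphism of $\mathsf{LR}$ gives
$$(\gamma,T^*\gamma)=([\![t]\!]_{\mathbf{Set}},[\![t]\!]_{\mathsf F}).$$
This is the required statement. ∎

In particular, for ground parameter types and ground handler carriers, the lifted data assumed by Simm et al. exist whenever the handler's operation clauses are differentiable.

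## 5 The trichotomy

### 5.1 Classification Theorem

The classification also has a formulation independent of $\mathsf F$. A *differentiable run* of $T$ is a function $\rho:T\mathbb R\to\mathbb R$ such that $\rho\circ\eta=\mathrm{id}$ and $\vec x\mapsto\rho(u(\vec x))$ is differentiable for every $u\in Tn$. Operation parameters are held fixed here, and $\rho$ need not satisfy the multiplication law of a handler.

**Theorem 5.1 (Trichotomy).** *Let $T$ be a finitary monad on $\mathbf{Set}$, with any parametrisation. Exactly one of the following cases holds.*

**(I) Probabilistic.** *There is no doubling. Then there is a monad morphism $T_{\mathrm a}\to\mathcal D$, and the canonical lift is faithful. Moreover, $T$ has a differentiable run whose gradient on every discardable term is a probability vector.*

**(II) Explosive.** *There is a doubling but no paradox. Then the canonical lift is faithful and $T$ has a differentiable run, but there is no monad morphism $T_{\mathrm a}\to\mathcal D$. There is a single test $m$ such that, for all $r\geq 0$,*
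$$J_s(m^r)=2^r\,\mathrm{id}\qquad\text{and}\qquad\frac{\partial}{\partial x}\,\rho(m^r(x,y))\Big|_{x=y}=2^r.$$
*The first equation holds at every point of every $SA$ in every reverse model. The second holds for every differentiable run.*

**(III) Paradoxical.** *There is a paradox. Then every reverse model is degenerate, and $T$ has no differentiable run.*

*Proof.* The cases are exclusive and exhaustive because a paradox gives a doubling.

A differentiable run $\rho$ and a point $s\in\mathbb R$ give an attribution
$$p(a):=\frac{\partial}{\partial x}\,\rho(a(x,y))\Big|_{x=y=s}.$$
Indeed, differentiating $\rho(f(x,\dots,x))=x$ gives $\sum_ip(f_i)=1$.

Conversely, an attribution $p$ gives a differentiable run
$$\rho(u(x_1,\dots,x_n)):=\begin{cases}\sum_ip(u_i)\,x_i&\text{if $u$ is discardable,}\\0&\text{otherwise.}\end{cases}\tag{6}$$
This is invariant under renaming by Lemma 2.2(1), so it is well defined on $T\mathbb R$.

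In cases (I) and (II), Proposition 2.6 supplies an attribution. Proposition 3.5 then gives faithfulness, and (6) gives a run. In case (I), we may take the attribution to be nonnegative, so the gradients in (6) on discardable terms are probability vectors. The assertions about monad morphisms are Theorem 2.8.

The remaining assertions follow from Lemma 2.4, applied to the weightings $J_s$ of Lemma 3.2 and to the attributions of runs. In particular, a paradox forces $\mathrm{id}_{B_s}=0$, and hence $B_s=0$. ∎

Thus a finitary effect with any non-degenerate reverse model has one that is both fibred and faithful. It has such a model exactly when it has a differentiable run.

### 5.2 Finite-dimensional rules are explosive or probabilistic

Theorem 5.1 concerns the existence of a well-behaved rule. The next theorem describes each individual finite-dimensional rule. It applies, in particular, to $B=T^*V$ for any differentiable handler on $V$.

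**Theorem 5.2.** *Let $B$ be a $T$-algebra in $\mathsf F$, and suppose that $0<\dim B_s<\infty$. Exactly one of the following holds.*

1. *Some tie map $J_s(a)$ has a complex eigenvalue of modulus greater than $1$, so $J_s(a^r)$ grows exponentially.*
2. *In some basis of $B_s$, all tie maps are upper triangular. For each $j$, there is a monad morphism $T_{\mathrm a}\to\mathcal D$ under which the probability of the first branch of $a$ is the $j$-th diagonal entry of $J_s(a)$, for every test $a$.*

*Proof.* The alternatives are clearly exclusive. Suppose that (1) fails, and let $\lambda$ be an eigenvalue of $J_s(a)$. The complement of $a^r$ has tie map $\mathrm{id}-J_s(a)^r$. Hence $|1-\lambda^r|\le1$, and so $\operatorname{Re}\lambda^r\ge0$, for every $r\ge1$. A complex number outside $[0,\infty)$ has a power with negative real part. Therefore $\lambda\in[0,1]$.

It follows that
$$\tau(a):=\operatorname{tr}J_s(a)/\dim B_s$$
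is a nonnegative attribution. The closed linear conditions $p(abca')=p(acba')$ hold at the extreme points of $K$, by Lemma 2.7. By the Krein–Milman theorem, they hold for $\tau$.

Let $\mathcal A$ be the real algebra spanned by the tie maps, and let $\mathcal I$ be its ideal generated by commutators. The preceding conditions say that every element of $\mathcal I$ has trace zero. All positive powers of such an element also lie in $\mathcal I$, so it is nilpotent. Thus $\mathcal I$ is contained in the Jacobson radical, and it annihilates every composition factor of the $\mathcal A$-module $B_s$.

On each factor, the tie maps commute and have real eigenvalues. Their eigenspaces are submodules, so they act as scalars and the factor is one-dimensional. A basis adapted to a composition series now makes all tie maps triangular. Each diagonal entry is a nonnegative multiplicative attribution, and Lemma 2.7 applies. ∎

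## 6 Returning to the example

We can now place the choices of Section 1.1, and other familiar effects, in the classification.

**Probabilistic effects.** For finite nonnegative weighted distributions, $T_{\mathrm a}=\mathcal D$ and $W=[0,1]$. A nonnegative attribution is additive and monotone on $[0,1]$, so it is the identity. Splitting cotangents in proportion to weights, as Simm et al. do, is therefore the only nonnegative scalar rule.

For lists, multisets, exceptions and writer monads, $T_{\mathrm a}$ is the identity monad. For reader and state monads over a finite nonempty set, evaluation at a fixed state maps $T_{\mathrm a}$ to the identity monad. All these effects are in case (I).

**Explosive effects.** An operation with $q(x,y,y)=x=q(y,y,x)$ has profile $1+q_2+1$, which gives a doubling. Signed real weights, groups and rings all have such an operation. They also have differentiable runs, given by evaluation in $\mathbb R$. They are in case (II).

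**Paradoxical effects.** For an associative, commutative and idempotent choice,
$$\partial(x_1\vee x_2\vee x_3\vee x_4)=\partial(x_1\vee x_2)+\partial(x_1\vee x_2).$$
The finite powerset monad is therefore in case (III). So are max-plus weights and finitely generated convex sets of distributions, which contain the same operation.

Weights in $\mathbb Z/n$, for $n\ge2$, give a different paradox:
$$\partial(x_1+\dots+x_{n+1})=(n+1)\cdot1.$$
For $n=3$ there is no paradox with just two parts, since summing weights would give $1=2$ in $\mathbb Z/3$. Definition 2.3 must therefore allow more than two parts.

The classification simplifies for finite effects.

**Proposition 6.1.** *If $T2$ is finite, then $T$ is paradoxical or there is a monad morphism from $T_{\mathrm a}$ to the identity monad.*

*Proof.* In case (II), an attribution separates the infinitely many tests $m^r$, which is impossible. In case (I), a multiplicative attribution takes finitely many values in $[0,1]$. Its values must then be $0$ and $1$, so its distributions are point masses. ∎

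For a finite presentation, paradoxes and doublings can be found by enumerating equational proofs. There is no decision procedure.

**Proposition 6.2.** *No algorithm distinguishes the probabilistic finite presentations from the paradoxical ones.*

*Proof.* By the Novikov–Boone theorem, there is a finitely presented group $G$ with undecidable word problem. Given a word $w$, extend the theory of $G$-actions by an associative, commutative operation $\vee$ and a ternary operation $q$, subject to
$$q(z,z,x)=x\vee x,\qquad q(z,wz,x)=x.$$
If $w=1$ in $G$, then $\vee$ is idempotent and the theory is paradoxical.

Otherwise, let $G$ act on the first coordinate of $G\times\{0,1\}$. Interpret $\vee$ as a constant $c$. Let $q(y,z,x)$ be $c$ if $y$ and $z$ have the same first coordinate, and $x$ otherwise. This is a model. By induction, on arguments from $\{1_G\}\times\{0,1\}$ every term is constant or of the form $gx_i$. Discardable terms therefore act as projections on this two-element set. This maps $T_{\mathrm a}$ to the identity monad, so the theory is probabilistic. ∎

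## 7 Beyond finitary effects

Now let $T$ be any monad on $\mathbf{Set}$, with no rank assumption and no differentiable parameters. A reverse model must interpret every $u\in TY$, for every set $Y$. Discardable elements and their tests $f_y$ are defined as before.

A *finitely supported attribution* is a function $p:W\to\mathbb R$ such that, for every set $Y$ and every $f\in T_{\mathrm a}Y$, the family $(p(f_y))_{y\in Y}$ has finite support and sum $1$.

**Theorem 7.1.** *Every monad $T$ on $\mathbf{Set}$ has a fibred reverse model $T^\sharp$. If $T$ has a finitely supported attribution, then $T^\sharp$ is faithful. Otherwise, every reverse model of $T$ is degenerate.*

*Proof.* Fix $A\in\mathsf F$. A *refinement* of $t\in T|A|$ is a triple $(Y,u,x)$ with $u\in TY$, $x:Y\to|A|$ and $Tx(u)=t$. A function $g:Y\to Y'$ is a map of refinements from $(Y,u,x'\circ g)$ to $(Y',Tg(u),x')$. Every refinement maps to the trivial one, $(|A|,t,\mathrm{id})$.

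Let $C_t$ be the vector space of rules $c$ choosing, for each refinement of $t$, an element
$$c(Y,u,x)\in\bigoplus_{y\in Y}A_{x(y)},$$
compatibly with summation along maps of refinements. These rules form a set: isolating one element of $Y$ shows that $c$ is determined by refinements with index set $|A|+1$. Put $T^\sharp A:=(T|A|,(C_t)_t)$. Each $u\in TY$ gives a generic element $[u]:A^Y\to T^\sharp A$, whose reverse maps evaluate rules. These satisfy the renaming relations (3).

We claim that, for every set $Z$, the object $(T^\sharp A)^Z$ is the colimit of the objects $\prod_{z\in Z}A^{Y_z}$. The colimit is taken over all families $u_z\in TY_z$ and their renamings.

Consider a cocone with vertex $B$. A base point of the diagram is a family of refinements of some $(t_z)_z$. It is connected to the trivial family, so the base maps factor uniquely through $(T|A|)^Z$.

A cotangent of $B$ at the image of $(t_z)_z$ pulls back, for each family of refinements, to an element of
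$$\bigoplus_{z\in Z}\ \bigoplus_{y\in Y_z}A_{x_z(y)}.$$
Its $z$-component depends only on the $z$-th refinement, as we see by mapping all the others to trivial ones. This component therefore defines a rule $c_z\in C_{t_z}$. Only finitely many $c_z$ are nonzero. Otherwise, we could choose a witnessing refinement for each of them simultaneously and obtain an element of the direct sum with infinite support. We thus obtain the unique required reverse map into $\bigoplus_zC_{t_z}$, proving the claim.

The claim allows definitions and comparisons on arbitrary families of generic elements. The formulas and verification in Proposition 3.4(1) now apply, with sets in place of finite arities and with parameters omitted. They make $T^\sharp$ a reverse model, which is fibred by construction.

For a finitely supported attribution, the proof of Lemma 2.2(1) applies to arbitrary subsets $S\subseteq Y$. The cotangents (5) have finite support, so the proof of Proposition 3.5 gives faithfulness.

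Conversely, suppose that $B=SA$ has a nonzero fibre $B_s$ in some reverse model. Choose $v\in B_s$ and a linear functional $\lambda$ with $\lambda(v)=1$. For $f\in T_{\mathrm a}Y$, the reverse map of $f_B:B^Y\to B$ at the constant family $s$ sends $v$ to $(J_s(f_y)v)_y$. This family belongs to $\bigoplus_YB_s$ and sums to $v$. Hence $a\mapsto\lambda(J_s(a)v)$ is a finitely supported attribution. ∎

**Corollary 7.2.** *Every reverse model of the monad of countably supported probability distributions is degenerate.*

*Proof.* Identify tests with probabilities. The uniform distribution on $2^n$ points forces $p(2^{-n})=2^{-n}$. The distribution with weights $2^{-n}$, for $n\ge1$, then violates finite support. ∎

The same obstruction applies to continuous sampling, even when its output carries cotangents.

**Proposition 7.3.** *Let $S$ be a strong monad on $\mathsf F$, and let $f:1\to SO$ for any object $O$. Suppose that $f$ is discardable and atomless, in the sense that*
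$$\mathbf{bind}(f;z.\,\mathbf{return}\langle\rangle)=\mathbf{return}\langle\rangle,\qquad\mathbf{bind}(f;z.\,\mathbf{return}(z=y))=\mathbf{return}(\mathsf{false})$$
*for every $y\in|O|$. Then all fibres of all objects $SA$ are zero.*

*Proof.* Put $B:=SA$. Binding $f$ gives a morphism $f_B:[O,B]\to B$. The fibre of $[O,B]$ at the constant map $s$ is $\bigoplus_{y\in|O|}B_s$ (Simm et al., 2026, Section 2.4). By discardability, the components of the reverse map of $f_B$ at this point sum to the identity.

By atomlessness, precomposing $f_B$ with
$$(b,b')\mapsto\lambda z.\ \mathbf{if}\ z=y\ \mathbf{then}\ b\ \mathbf{else}\ b'$$
gives the second projection. The $y$-component is therefore zero for every $y$, and so $B_s=0$. ∎

Simm et al. identify the failure of fibredness as a difficulty for continuous probability. Proposition 7.3 shows that giving up fibredness does not suffice. A non-degenerate model validating these two equations must use a category other than $\mathsf F$.

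## 8 Related work

The closest work is that of Simm, Lucatelli Nunes and Vákár (2026). We take from it the problem of lifting effects to $\mathsf F$, the effectful code transformation, and the form of the correctness argument. Their lifts are constructed for particular effects or assumed as data. Tangent monads (Cockett, Lemay and Lucyshyn-Wright, 2019) and cartesian differential monads (Lemay, 2023) also axiomatise the compatibility of monads with differentiation. Our results characterise when non-degenerate reverse models exist and which gradients the equations force.

Other work treats effects and derivatives without imposing the equations of an effect on a cotangent lift. ADEV (Lew et al., 2023) and GradInf (Arya et al., 2026) construct stochastic gradient estimators, and Forré (2026) develops a category for differentiable probabilistic programming. Sanada et al. (2026) program backpropagation with handlers. Ebresafe et al. (2026) compile handlers away so that existing transformations apply.

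Our algebraic methods have precedents in universal algebra. Linearising idempotent operations at a diagonal point appears in Taylor's (1977) study of homotopy groups, and algebras in $\mathsf F$ are a cotangent form of Beck's (1967) modules. The absence of nontrivial module interpretations of the idempotent terms characterises congruence meet-semidistributivity (Kearnes and Szendrei, 1998; Kearnes and Kiss, 2013). Olšák (2018) characterises that property by what we call a two-part paradox. He does not separate characteristic zero or consider positivity. Lemma 2.5 extends his reduction to both settings, and Theorem 2.8 turns the positive case into a criterion for interpretation in probability distributions. The pattern of Proposition 2.6 follows Tarski's (1938) alternative between invariant measures and paradoxical decompositions.
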